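\documentclass[preprint,authoryear]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{example}{Example}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Td}{T_{\mathrm d}}
\newcommand{\Ke}{K_{\mathrm e}}

\begin{document}

\begin{frontmatter}

\title{On the Internal Instability of Diffusively Coupled Agents\\
with Common Unstable Dynamics: A Proof in Two Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barkai, Mirkin, and Zelazo proved that linear time-invariant (LTI) agents
having coprime factorizations over $H_\infty$ cannot be internally
stabilized by LTI diffusive coupling if their denominators share a null
direction at a point of the closed right half-plane. We give a short proof
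of this theorem under its original assumptions, which allow heterogeneous,
multivariable, and infinite-dimensional agents. Each of its two conditions
is settled by one identity, which writes a nonzero constant vector as the
product of a bounded function and a function vanishing at the point in
question. Neither the controller nor the closed-loop system is factorized,
and no external theorem is used. The same identities bound the closed-loop
gain from below when the unstable dynamics are only nearly common.
\end{abstract}

\begin{keyword}
Multi-agent systems, internal stability, sensitivity function.
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Agents are said to be \emph{diffusively coupled} if their control signals are
formed from differences between the outputs of neighbors, as in the
consensus protocol \citep{OFM07}. This architecture has two blind spots. The
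controller does not see an offset shared by all outputs and, if the coupling
is symmetric, it cannot change the sum of the inputs.

\citet[Thm.~3.1]{BMZ23} showed that, as a result, no linear time-invariant
(LTI) diffusive controller internally stabilizes LTI agents that have an
unstable mode in common, with a common input or output direction. Their
proof begins with a coprime factorization of the controller, whose existence
rests on a theorem of \citet{Smith89}. An analytic continuation argument
passes the null space of the coupling to the numerator of the controller. A
$2\times2$ block factorization of the closed-loop system is then constructed,
and a block B\'ezout equality shows that it is coprime. Finally, its
denominator is shown to have no stable inverse, by the elementary direction
of the matrix corona theorem \citep{Fuhrmann68}. Section~4.2 of the same
paper gives a brief state-space argument for the underlying cancellation,
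but only for rational agents and controllers. We know of no other proof of
the general statement.

\subsection{Motivating example}\label{sec:example}

Much less is needed for integrators. Let $P(s)=(1/s)I$ and let the controller
$K$ use only relative measurements, so that $K\one=0$ for the all-ones vector
$\one$. The sensitivity function $S=(I-PK)^{-1}$ then satisfies $S\one=\one$.
In terms of the load disturbance response $\Td=SP$, this reads
\begin{equation}\label{eq:integrators}
 \one=\Td(s)\cdot s\one .
\end{equation}
If $\Td$ were bounded in the right half-plane, letting $s\to0$ would give
$\one=0$. So the loop is not internally stable. Essentially this calculation
appears in the study of relative feedback by \citet{JB20}.

For general agents it is not enough to inspect $\Td$, which may be stable
despite a common unstable mode \citep[Examples~4 and~5]{BMZ23}. The question
is which closed-loop function should take its place in
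\eqref{eq:integrators}.

\subsection{Contribution}

We show that a combination of two closed-loop functions does, with the
B\'ezout coefficients of the agents as weights. The denominator of the plant
takes the place of the factor $s$. This proves the theorem of \citet{BMZ23}
in full and dispenses with all the steps listed above.

The ingredients are classical. It is a textbook interpolation constraint
that the sensitivity function of a stable loop vanishes along the directions
of unstable plant poles \citep[Ch.~6]{SP05}. Its algebraic form, that the
plant denominator divides the sensitivity function, belongs to the
factorization approach \citep{Vidyasagar85}. Our contribution is to observe
that the theorem is just the conflict between this divisibility and the
null space of the controller, and that the quotient can be written down
without any representation of the controller.

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} states the
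theorem, proves it in \S\ref{sec:proof}, and draws further consequences of
the proof in \S\ref{sec:gen}. Section~\ref{sec:end} concludes.

\subsubsection*{Notation}

The open and closed right half-planes are $\mathbb C_0$ and
$\bar{\mathbb C}_0$. We write $A^*$ for the conjugate transpose, $\otimes$
for the Kronecker product, and $\|\cdot\|$ for the Euclidean norm and the
matrix norm it induces. A transfer function $G$ is \emph{stable} if it is in
$H_\infty$, i.e.\ it is holomorphic in $\mathbb C_0$ and
$\|G\|_\infty:=\sup_{s\in\mathbb C_0}\|G(s)\|$ is finite. For such $G$ and
$\lambda\in\bar{\mathbb C}_0$,
\begin{equation}\label{eq:value}
 G(\lambda)=\lim_{\sigma\downarrow0}G(\lambda+\sigma).
\end{equation}
In $\mathbb C_0$ this is continuity. On the imaginary axis it is the usual
definition of the boundary value, and a hypothesis on $G(\lambda)$ presumes
that this value exists.

\section{Problem formulation}\label{sec:setup}

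The setting is that of \citet[Sec.~2]{BMZ23}. All systems are LTI, and the
entries of their transfer functions lie in the field of fractions of
$H_\infty$. Matrix algebra is carried out over this field.

There are $\nu$ agents $P_i$, each of size $p\times m$, and
$P:=\diag\{P_i\}$. They occupy the nodes of a graph with oriented incidence
matrix $E$. Each column of $E$ has one entry $1$, one entry $-1$, and zeros
elsewhere, so $\one^*E=0$. Edge $j$ carries an $m\times p$ controller
$K_{\mathrm e,j}$, and the overall controller is
\begin{equation}\label{eq:K}
 K:=(E\otimes I_m)\Ke(E^*\otimes I_p),\qquad \Ke:=\diag\{K_{\mathrm e,j}\}.
\end{equation}
All we use of this structure is that $\one^*E=0$ implies
\begin{equation}\label{eq:null}
 (\one\otimes I_m)^*K=0\qquad\text{and}\qquad K(\one\otimes I_p)=0 .
\end{equation}

The loop is described by $y=P(u+d_u)+d_y$ and $u=Ky$, where $d_u$ and $d_y$
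are disturbances. It is \emph{internally stable} if $S:=(I-PK)^{-1}$ exists
and the map $(d_y,d_u)\mapsto(y,u)$, which is
\begin{equation}\label{eq:T4}
 T_4=\begin{bmatrix}S&SP\\KS&KSP\end{bmatrix}
   =:\begin{bmatrix}S&\Td\\T_{\mathrm c}&T\end{bmatrix},
\end{equation}
belongs to $H_\infty$.

The agents are assumed to have coprime factorizations over $H_\infty$:
\begin{itemize}
\item[$\mathcal A_1$:] for each $i$ there are $M_i,N_i,X_i,Y_i$ and
$\tilde M_i,\tilde N_i,\tilde X_i,\tilde Y_i$ in $H_\infty$ such that
\[
 P_i=N_iM_i^{-1}=\tilde M_i^{-1}\tilde N_i,\quad
 X_iM_i+Y_iN_i=I,\quad
 \tilde M_i\tilde X_i+\tilde N_i\tilde Y_i=I .
\]
\end{itemize}
Symbols without an index denote block-diagonal aggregates, e.g.\
$M:=\diag\{M_i\}$. Multiplying the first B\'ezout equality by $M_i^{-1}$ from
the right and the second by $\tilde M_i^{-1}$ from the left puts them in the
familiar form
\begin{equation}\label{eq:bezout}
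 M^{-1}=X+YP\qquad\text{and}\qquad\tilde M^{-1}=\tilde X+P\tilde Y .
\end{equation}

\section{The main result}\label{sec:main}

The following is Theorem~3.1 of \citet{BMZ23}.

\begin{theorem}\label{th:main}
Let $\mathcal A_1$ hold. Suppose that at some $\lambda\in\bar{\mathbb C}_0$ at
least one of the conditions
\begin{subequations}\label{eq:cond}
\begin{align}
 \bigcap_{i=1}^\nu\ker\,[M_i(\lambda)]^*&\ne\{0\},\label{eq:cond:in}\\
 \bigcap_{i=1}^\nu\ker\tilde M_i(\lambda)&\ne\{0\}\label{eq:cond:out}
\end{align}
\end{subequations}
is met. Then, whatever the LTI edge controllers in \eqref{eq:K}, the loop is
not internally stable.
\end{theorem}

To interpret the conditions, note that if $M_i(\lambda)$ is nonsingular, then
$P_i(\lambda+\sigma)$ stays bounded as $\sigma\downarrow0$. The value of $M_i$
at a pole of $P_i$ in $\bar{\mathbb C}_0$ is therefore singular. Identical
agents with an unstable pole, and scalar agents with a shared unstable pole,
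are thus the basic instances of \eqref{eq:cond:in}.

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

Suppose that the loop is internally stable, so that $S,\Td,T\in H_\infty$.
Take $v\ne0$ in the intersection that is nontrivial and put
$w:=\one\otimes v\ne0$.

Under \eqref{eq:cond:in} we have $w^*M(\lambda)=0$. By \eqref{eq:null},
$w^*T=w^*KSP=0$. Also, $P(I+T)=(I+PKS)P=SP=\Td$. Hence, by \eqref{eq:bezout},
\begin{equation}\label{eq:id:in}
 w^*=w^*M\,M^{-1}(I+T)=w^*M\,\bigl[X(I+T)+Y\Td\bigr].
\end{equation}

Under \eqref{eq:cond:out} we have $\tilde M(\lambda)w=0$. By \eqref{eq:null},
$w=S(I-PK)w=Sw$. Hence, by \eqref{eq:bezout},
\begin{equation}\label{eq:id:out}
 w=S\tilde M^{-1}\,\tilde Mw=\bigl[S\tilde X+\Td\tilde Y\bigr]\,\tilde Mw .
\end{equation}

In either case, evaluate the last expression at $s=\lambda+\sigma$ and let
$\sigma\downarrow0$. The factor in square brackets is in $H_\infty$ and so
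stays bounded, while the other factor tends to zero by \eqref{eq:value}.
Thus $w=0$, a contradiction.\qed

\begin{remark}
Closed-loop functions are evaluated only inside $\mathbb C_0$. If $\lambda$ is
on the imaginary axis, neither they nor the B\'ezout coefficients need have a
boundary value there. The controller is never evaluated and may itself have a
pole at $\lambda$.
\end{remark}

\subsection{Generalizations}\label{sec:gen}

Identity \eqref{eq:id:in} was derived from $w^*K=0$ and identity
\eqref{eq:id:out} from $Kw=0$, with no other property of $w$ or of the
coupling. Taking norms in them, instead of limits, gives a quantitative
statement.

\begin{proposition}\label{pr:bound}
Let $\mathcal A_1$ hold, let $K$ be an internally stabilizing LTI controller,
not necessarily of the form \eqref{eq:K}, and put $\gamma:=\|T_4\|_\infty$.
Then, for every $s\in\mathbb C_0$ and every constant vector $w$ of compatible
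size,
\begin{subequations}
\begin{align}
 w^*K=0&\implies
  \|w\|\le(1+\gamma)\left\|\begin{bmatrix}X&Y\end{bmatrix}\right\|_\infty
  \|w^*M(s)\|,\label{eq:bound:in}\\
 Kw=0&\implies
  \|w\|\le\gamma\left\|\begin{bmatrix}\tilde X\\\tilde Y\end{bmatrix}\right\|_\infty
  \|\tilde M(s)w\|.\label{eq:bound:out}
\end{align}
\end{subequations}
\end{proposition}
\begin{proof}
The bracketed factors in \eqref{eq:id:in} and \eqref{eq:id:out} are
\[
 \begin{bmatrix}X&Y\end{bmatrix}
 \left(\begin{bmatrix}I\\0\end{bmatrix}+\begin{bmatrix}T\\\Td\end{bmatrix}\right)
 \qquad\text{and}\qquad
 \begin{bmatrix}S&\Td\end{bmatrix}
 \begin{bmatrix}\tilde X\\\tilde Y\end{bmatrix},
\]
and every block row and block column of $T_4$ has norm at most $\gamma$.\qed
\end{proof}

The first two consequences below recover the LTI extensions outlined in
\citep[\S3.2]{BMZ23}. The third concerns agents that narrowly escape
\eqref{eq:cond}.

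\subsubsection{Other coupling matrices}

Over a directed graph the left factor $E$ in \eqref{eq:K} is replaced by
another matrix. The equality $K(\one\otimes v)=0$ survives, so
\eqref{eq:cond:out} still excludes internal stability. If only the right
factor is replaced, the same is true of \eqref{eq:cond:in}. If $E$ is replaced
on both sides by a matrix $F$ with $a^*F=0$ for some $a\ne0$, then either
condition excludes internal stability, as is seen by taking $w=a\otimes v$.

\subsubsection{Instability along a sequence}

The constants in Proposition~\ref{pr:bound} depend on neither $s$ nor $w$.
So no controller \eqref{eq:K} is internally stabilizing if there are points
$s_k\in\mathbb C_0$ and unit vectors $v_k$ such that $v_k^*M_i(s_k)\to0$ for
all $i$, or $\tilde M_i(s_k)v_k\to0$ for all $i$. The points may escape to
infinity, so the agents need not have any pole in $\bar{\mathbb C}_0$.

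\subsubsection{Nearly common dynamics}

A small perturbation of the agents can destroy \eqref{eq:cond}.
Proposition~\ref{pr:bound} shows that a stabilizing controller, if one
exists, may then be forced to produce a large closed-loop gain.

\begin{example}
Take two agents $P_i(s)=1/(s-a_i)$ with $a_1=1+\epsilon$, $a_2=1-\epsilon$, and
$0<\epsilon\le1$. We may choose
\[
 \tilde M_i(s)=\frac{s-a_i}{s+1},\quad\tilde N_i(s)=\frac1{s+1},\quad
 \tilde X_i=1,\quad\tilde Y_i=1+a_i .
\]
The B\'ezout factor in \eqref{eq:bound:out} has norm
$\sqrt{1+(2+\epsilon)^2}\le\sqrt{10}$, and
$\|\tilde M(1)\one\|=(\epsilon/2)\|\one\|$. Taking $s=1$ and $w=\one$, we find
that every internally stabilizing controller \eqref{eq:K} has
\[
 \|T_4\|_\infty\ge\frac{2}{\sqrt{10}\,\epsilon}.
\]
\end{example}

\section{Concluding remarks}\label{sec:end}

Along the agreement directions $\one\otimes v$ a diffusively coupled loop is
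open, so the sensitivity functions $S$ and $I+T$ act there as the identity,
on column and row vectors respectively. Internal stability requires the same
functions to vanish along the unstable output and input directions of the
plant. Conditions \eqref{eq:cond} say that some direction is of both kinds,
and identities \eqref{eq:id:in} and \eqref{eq:id:out} turn this conflict into
a proof. The argument uses transfer functions and so, like the theorem
itself, concerns LTI controllers. We have not addressed the extension to
time-varying controllers sketched in \citep[\S3.2.4]{BMZ23}.

\end{document}
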